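# FINITE TIE-BREAKING IN DISCOUNTED FINITE STATE NETWORKS WITH RANDOM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic discounted infinite horizon problems with finitely many states and bounded costs, whose data come from a random source. Optima need not be unique. We ask whether finitely many periods of data determine the optimal early decisions for every future in the support of the source. For independent identically distributed or Markov modulated data, they do so with probability one at every discount factor. The horizon for $L$ decisions then exceeds $L$ by a delay with a geometric tail, uniformly in $L$. For stationary ergodic data with finitely many values, finite determination holds almost surely in all models if and only if the discount factor has no algebraic conjugate on the unit circle. This covers every rational discount factor, where the statement for stochastic transitions is false. The horizons are discovered by a lexicographic algorithm supplied with a certificate for the source. We prove that the certificate exists but do not compute it.

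---

A forecast horizon is a time beyond which the data cannot affect the optimality of the first decisions. The classical theorems that produce one assume a unique optimum (Bean and Smith 1984, 1993; Bès and Sethi 1988). Ryan and Bean [1989] show that discrete problems can violate this assumption, and they restore it by perturbing costs, at some loss of optimality.

Ryan, Bean and Smith [1992] keep the costs and break ties lexicographically. Under a reachability condition, their finite horizon solutions converge to an optimal strategy however many optima there are. Their stopping rule, however, may never be satisfied. Cheevaprawatdomrong et al. [2007] and Lortz et al. [2015] later characterized the instances in which finite data can identify an optimal first decision. These characterizations do not say how often an instance with ties is of that kind.

There is evidence that it usually is. On randomly generated capacity expansion problems, Ryan, Bean and Smith found that their algorithm stopped, and that the horizon needed for $L$ decisions grew with slope close to one. The failure they report is an example built for the purpose. This suggests two questions.

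1. (Termination) If the data are random, can ties be broken in finite time with probability one?
2. (Delay) How far beyond the decisions to be fixed must the forecast extend?

Almost sure uniqueness cannot be used to answer them. Ties can have positive probability when the data are discrete, or when different decisions share cost components.

We answer both questions for deterministic discounted problems with finitely many states and bounded costs, with horizons taken relative to the futures that the source allows. For independent or Markov modulated data, ties can always be broken almost surely, and the delay has a geometric tail (Theorem 4). No density, reachability or uniqueness assumption is made. For finitely valued stationary ergodic data, termination depends on the arithmetic of the discount factor $\alpha$. It holds in every model exactly when $\alpha$ has no algebraic conjugate of modulus one (Corollary 10).

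Two other lines of work are close to ours. For undiscounted random path problems, Mairesse [1997] and Lember and Sova [2020] use blocks of data that force optimal paths through a common state. We also wait for a special block, but our models need not have one that merges paths. Our block only fixes certain differences of optimal values. The condition on conjugates is known from the theory of number expansions, where it governs whether the representations of zero are recognized by a finite automaton (Mercat 2013; Akiyama, Thuswaldner and Zaïmi 2015). Lemma 6 adapts the finiteness argument of those papers.

Section 1 defines the model and Section 2 the algorithm. Section 3 proves the termination theorems and their limits. Section 4 treats capacity expansion, and Section 5 concludes.

## 1 Problem Definition and Assumptions

There are $W$ states, numbered $1,\dots,W$, and periods $t=0,1,\dots$. A *stage* lists, for each state, between one and $M$ numbered decisions. Each decision has a destination state and a cost in $[-C,C]$. The stages form a finite disjoint union of cubes, and hence a compact space. A *letter* is a stage together with a label from a fixed finite set.

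A *forecast* is a sequence of letters $\omega=(\omega_0,\omega_1,\dots)$, and a *block* is a finite sequence of letters. We write $\omega|T$ for the first $T$ letters of $\omega$, and $\theta\omega=(\omega_1,\omega_2,\dots)$. Forecasts carry the product topology.

A forecast defines a decision network with nodes $(t,i)$. A *strategy* is an infinite path from $(0,1)$. If its decisions cost $c_0,c_1,\dots$, its cost is $\sum_t\alpha^tc_t$, where $0<\alpha<1$. The problem is deterministic once $\omega$ is given. Randomness will only describe how $\omega$ is generated.

Let $V_i(\omega)$ be the minimum cost of an infinite path from $(0,i)$. Ignoring the periods from $T$ on changes the cost of any path by at most
$$\epsilon_T=\frac{C\alpha^T}{1-\alpha}.$$
Thus $V_i$ is a uniform limit of finite horizon values, and is continuous. The *lexico minimum* optimal strategy is the one that takes the lowest numbered optimal decision in each period.

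We consider two kinds of source. Each determines a set $X$ of *admissible* forecasts with $\theta X\subseteq X$.

**Modulated sources.** The labels are *modes* $q=1,\dots,Q$. Each mode has an arbitrary Borel probability distribution $\nu_q$ on letters. Given the past, $\omega_t$ has distribution $\nu_{q_t}$, and $q_{t+1}$ is the label of $\omega_t$. We assume that the Markov chain $(q_t)$ is irreducible. Let $P_q$ be the law of $\omega$ when $q_0=q$. Its support $X_q$ consists of the sequences with $\omega_t\in\operatorname{supp}\nu_{q_t}$ for all $t$. Put $X=\bigcup_qX_q$. This class contains independent identically distributed data, independent data with periodically varying distributions, and irreducible finite Markov chains.

**Finitely valued ergodic sources.** The sequence $(\omega_t)$ is stationary and ergodic, and uses finitely many letters. Here $X$ is the support of its law.

For a block $w$, let $X[w]$ be the set of admissible forecasts that begin with $w$. We call $w$ admissible if $X[w]\neq\emptyset$. Let $\Pi_L^*(\omega)$ be the set of sequences of $L$ decisions that begin some optimal strategy.

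**Definition:** *A time $T\ge L$ is a* forecast horizon for $L$ decisions *at $\omega$ if $\Pi^*_L(\omega')=\Pi^*_L(\omega)$ for all $\omega'\in X[\omega|T]$. A forecast $\omega$ is* unsolvable *if, for every $T\geq1$, no first decision is optimal for all $\omega'\in X[\omega|T]$.*

A forecast horizon thus determines all optimal beginnings, including the lexico minimum one. An unsolvable forecast defeats every tie-breaking rule.

Let $g_t(i)$ be the minimum discounted cost of a path from $(0,1)$ to $(t,i)$. It depends only on $\omega|t$. States that cannot be reached at time $t$ are omitted from all minimizations. Define
$$f_t(i,\omega)=g_t(i)+\alpha^tV_i(\theta^t\omega),\qquad J_t(\omega)=\arg\min_if_t(i,\omega).$$

**Lemma 1** *The set $\Pi_t^*(\omega)$ consists of the minimum cost paths to the nodes $(t,i)$ with $i\in J_t(\omega)$.*

**Proof:** The cheapest strategy extending a given path to $(t,i)$ has the cost of that path plus $\alpha^tV_i(\theta^t\omega)$. This is minimal exactly when the path costs $g_t(i)$ and $i\in J_t(\omega)$. ∎

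## 2 A Tie-Breaking Algorithm

As in Ryan, Bean and Smith [1992], we keep the lexico minimum among the cheapest paths to each node $(t,i)$, and call it the *efficient path* to that node. Their rule waits until all efficient paths begin alike.

Suppose that two technologies have equal purchase costs and equal random operating costs, and that conversion between them is expensive. Then the efficient paths never begin alike. Yet nothing remains to be learned, because the two states have equal value under every admissible future. Our rule makes use of such identities.

**Definition:** *An admissible block $w$* locks *the pair $(i,j)$ if $V_i-V_j$ is constant on $X[w]$. The constant is denoted $\kappa_{ij}(w)$, and the set of locked pairs is denoted $R(w)$.*

The relation $R(w)$ is an equivalence relation, and $R(w)\subseteq R(ww')$ whenever $ww'$ is admissible.

A *certificate* consists of a Borel set $U$ of admissible blocks of one length $n$, a relation $R$ with $R(w)=R$ for all $w\in U$, and the constants $\kappa_{ij}(w)$ for $w\in U$ and $(i,j)\in R$. It does not depend on the realized forecast or on $L$. When there are finitely many letters, it is a finite table.

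**Certified Tie-Breaking Algorithm**

1. Set $T\leftarrow L+n$.
2. Consider each $t$ with $L\le t\le T-n$ for which $w=(\omega_t,\dots,\omega_{t+n-1})$ lies in $U$. Let $h(i)$ be the minimum cost of a $T$-period path through $(t,i)$. Form the set of candidates
$$I=\{i: h(i)\le\min_jh(j)+2\epsilon_T\}.$$
3. If $I\times I\subseteq R$ for some such $t$, go to step 4 with that $t$. Otherwise increase $T$ by one and return to step 2.
4. Fix $i_0\in I$, and let $J$ be the set of minimizers of $g_t(i)+\alpha^t\kappa_{ii_0}(w)$ over $i\in I$. Among the efficient paths to $(t,i)$, $i\in J$, take the lexico minimum. Output its first $L$ decisions and stop.

Let $\tau_L$ be the value of $T$ at termination, with $\tau_L=\infty$ if the algorithm does not stop. The event $\{\tau_L\le T\}$ depends only on $\omega|T$.

**Theorem 2** *Let $\omega\in X$. If $\tau_L=T<\infty$, then $T$ is a forecast horizon for $L$ decisions at $\omega$. The output begins the lexico minimum optimal strategy of every $\omega'\in X[\omega|T]$.*

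**Proof:** For such an $\omega'$ we have $|f_t(i,\omega')-h(i)|\le\epsilon_T$. Hence $J_t(\omega')\subseteq I$. Since $\theta^t\omega'\in X[w]$, every $i\in I$ satisfies
$$f_t(i,\omega')=g_t(i)+\alpha^t\kappa_{ii_0}(w)+\alpha^tV_{i_0}(\theta^t\omega').$$
The last term does not depend on $i$, so $J_t(\omega')=J$. Now apply Lemma 1. ∎

The same error bound gives a fact that we will use twice:
$$0\le f_t(i,\omega)-\min_jf_t(j,\omega)\le4\epsilon_T\quad\text{for all } i\in I.\tag{1}$$

## 3 Finite Termination

### 3.1 Modulated Sources

At time $t$, the comparison of states $i$ and $j$ turns on whether $V_i-V_j$ lies above or below a threshold set by the past. We have no control over these thresholds, so we need an estimate that is uniform in them. It comes from choosing blocks that lock as many pairs as possible.

**Lemma 3** *For every modulated source and every $\alpha\in(0,1)$, there are a certificate and numbers $\gamma,\eta>0$ with the following property. For all real numbers $\beta_{ij}$, $i<j$,*
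$$P_1\Big(\omega|n\in U,\ \text{ and }\ |V_i(\omega)-V_j(\omega)-\beta_{ij}|\ge\gamma\ \text{ for all } i<j \text{ with }(i,j)\notin R\Big)\ge\eta .$$

**Proof:** If an admissible block $w$ ends with label $q$, then $X[w]=\{w\xi:\xi\in X_q\}$. By uniform continuity, the oscillation of $V_i-V_j$ on this set is continuous in $w$. Thus $R(w)$ is a Borel function of $w$.

Among all $n\ge1$ and relations $R$ with $P_1(R(\omega|n)=R)>0$, choose a pair with $|R|$ as large as possible. Let $U$ be the set of admissible blocks of length $n$ with $R(w)=R$. Extending a block can only enlarge its locked relation. By maximality, almost every $\omega$ with $\omega|n\in U$ therefore has $R(\omega|k)=R$ for all $k\ge n$. By Fubini's theorem, almost every $w\in U$, with last label $q$, satisfies
$$R\big(w\,(\xi|k)\big)=R\ \text{ for all } k,\ \text{ for } P_q\text{-almost every }\xi.\tag{2}$$

Fix such a $w$ and a pair $(i,j)\notin R$. For $\xi\in X_q$ put
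$$D_{ij}(\xi)=V_i(w\xi)-V_j(w\xi).$$
We claim that $D_{ij}$ is constant on no nonempty open subset of $X_q$. Such a subset has positive probability, so it contains some $\xi$ satisfying (2). For large $k$ it contains every member of $X_q$ that begins with $\xi|k$. The block $w(\xi|k)$ does not lock $(i,j)$, and the claim follows.

Let $N=\binom W2$. By the claim, for $k\ne l$ the condition $D_{ij}(\xi^k)\ne D_{ij}(\xi^l)$ defines an open dense set of tuples $(\xi^0,\dots,\xi^N)\in X_q^{N+1}$. The intersection of these finitely many sets, over $k\neq l$ and $(i,j)\notin R$, is open and nonempty. It therefore has positive product measure.

Now draw $w$ from the law of $\omega|n$ under $P_1$. Given $w$, draw independent continuations $\xi^0,\dots,\xi^N$. We have shown that, for some $\gamma>0$, the event
$$w\in U,\qquad|D_{ij}(\xi^k)-D_{ij}(\xi^l)|\ge2\gamma\quad\text{for all }k\ne l,\ (i,j)\notin R$$
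has probability $\eta'>0$.

On this event, for each $i<j$ with $(i,j)\notin R$, at most one index $k$ satisfies $|D_{ij}(\xi^k)-\beta_{ij}|<\gamma$. There are at most $N$ such pairs and $N+1$ indices. Hence at least one of the forecasts $w\xi^k$ belongs to the event in the lemma. Each of them has law $P_1$, so we may take $\eta=\eta'/(N+1)$. ∎

**Theorem 4** *For every modulated source and every $\alpha\in(0,1)$, there are a certificate and constants $K<\infty$ and $\rho\in(0,1)$ such that, from any initial mode,*
$$P(\tau_L>L+k)\le K\rho^k\qquad\text{for all }L\ge1,\ k\ge0.$$
*In particular, with probability one there is a forecast horizon for every $L$.*

**Proof:** Use the certificate of Lemma 3, and choose $m\ge n$ with $4\epsilon_m<\gamma$. By irreducibility, there are $\delta>0$ and, for each mode $q$, an integer $0\le s(q)<Q$ such that $P_q(q_{s(q)}=1)\ge\delta$.

Fix $t_0\ge L$, condition on $\omega|t_0$, and put $t=t_0+s(q_{t_0})$. With probability at least $\delta$ we have $q_t=1$. In that case, given $\omega|t$, the forecast $\theta^t\omega$ has law $P_1$. Apply Lemma 3 to it with
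$$\beta_{ij}=\alpha^{-t}\big(g_t(j)-g_t(i)\big),$$
taking $\beta_{ij}=0$ if either state is unreachable. With conditional probability at least $\eta$, the block at time $t$ lies in $U$ and
$$|f_t(i,\omega)-f_t(j,\omega)|\ge\alpha^t\gamma>4\epsilon_{t+m}$$
for all reachable pairs $(i,j)\notin R$. By (1), no such pair consists of two candidates when $T=t+m$. Hence $\tau_L\le t+m$.

Since $\{\tau_L>t_0\}$ depends only on $\omega|t_0$, we obtain
$$P(\tau_L>t_0+Q+m)\le(1-\delta\eta)\,P(\tau_L>t_0).$$
Iterate from $t_0=L$. None of $Q,m,\delta,\eta$ depends on $L$. ∎

The certificate is needed to know that a horizon has been reached. A planner without it can still be exactly optimal forever, with probability as close to one as desired.

**Corollary 5** *Assume a modulated source, and let $K,\rho$ be as in Theorem 4.*

(i) *We have $L\le E\tau_L\le L+K/(1-\rho)$, and almost surely $\tau_L=L+O(\log L)$.*

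(ii) *Fix an integer $k\ge0$. Suppose that, to make the $L$th decision, a planner reads the first*
$$T(L)=L+k+\left\lceil\frac{2\ln L}{\ln(1/\rho)}\right\rceil$$
*letters and completes them to any admissible forecast. The planner then takes the lowest numbered decision that is optimal at the current node for that forecast. With probability at least $1-2K\rho^k$, the resulting infinite strategy is the lexico minimum optimal strategy for $\omega$.*

**Proof:** Summing the tail bound gives the expectation. Also,
$$P(\tau_L>T(L))\le K\rho^kL^{-2}.$$
The Borel–Cantelli lemma completes (i). With probability at least $1-2K\rho^k$, we have $\tau_L\le T(L)$ for all $L$. Part (ii) then follows from Theorem 2 by induction on $L$. ∎

The completion in (ii) can use one fixed letter from the support of each $\nu_q$. It is then eventually periodic, so each decision requires only a finite state stationary dynamic program.

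### 3.2 Ergodic Sources

For a general stationary source, the past may leave almost no freedom to the future, and the preceding argument is unavailable. We show instead that a tie confines the thresholds to a finite set.

**Definition:** *A number $\alpha\in(0,1)$ is* exceptional *if it is algebraic and its minimal polynomial over $\mathbb Q$ has a root of modulus one.*

No rational or transcendental number is exceptional. The root $0.5806\ldots$ of $x^4-x^3-x^2-x+1$ is exceptional, as is the reciprocal of every Salem number.

**Lemma 6** *Let $\alpha$ be nonexceptional and let $\mathcal D\subset\mathbb R$ be finite. There is a finite set $B$ with the following property. If*
$$b_0=0,\qquad b_{t+1}=(b_t+d_t)/\alpha,\qquad d_t\in\mathcal D,\tag{3}$$
*and $(b_t)$ takes some value infinitely often, then $b_t\in B$ for all $t$.*

**Proof:** Let $\mathbb K=\mathbb Q(\alpha)$. Every $b_t$ lies in the $\mathbb K$-linear span of $\mathcal D$. Choose a basis of this span. Each coordinate of $b_t$ satisfies a recursion of the form (3) and takes some value infinitely often. We may therefore assume $\mathcal D\subset\mathbb K$. We may also multiply $\mathcal D$ by a nonzero element of $\mathbb K$ to clear denominators. From (3),
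$$b_t=\sum_{s<t}d_s\alpha^{s-t},\tag{4}$$
$$b_t=\alpha^kb_{t+k}-\sum_{s<k}\alpha^sd_{t+s}.\tag{5}$$

1. Suppose $\alpha$ is transcendental. We may assume that $\mathcal D$ consists of polynomials in $\alpha$ of degree less than some $N$. Each $b_t$ is a Laurent polynomial. If some $b_t$ contains a negative power of $\alpha$, the lowest exponent decreases at every later step, and no value occurs infinitely often. Hence each $b_t$ is a polynomial. The terms of (4) with $t-s\ge N$ contain only negative powers. Thus $b_t$ is the polynomial part of the sum of the remaining terms, which leaves finitely many possibilities.

2. Suppose $\alpha$ is algebraic. We may assume that $\mathcal D$ consists of algebraic integers. Let $|\cdot|_v$ be an absolute value of $\mathbb K$ arising from a complex embedding or a prime ideal, and let $D_v=\max_{d\in\mathcal D}|d|_v$. If $|\alpha|_v\ge1$, estimate $b_t$ by (4). If $|\alpha|_v<1$, use (5) and let $k\to\infty$ along times at which $b_{t+k}$ takes its recurring value.

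   For a prime ideal, the ultrametric inequality gives $|b_t|_v\le D_v\le1$ in both cases. Hence $b_t$ is an algebraic integer. For a complex embedding, $|\alpha|_v\ne1$ by hypothesis, and
$$|b_t|_v\le \frac{D_v}{\big|1-|\alpha|_v\big|}.$$
   A number field has only finitely many integers whose conjugates satisfy given bounds. ∎

**Theorem 7** *Let $\alpha$ be nonexceptional. For every finitely valued ergodic source there is a certificate, with $U$ a single block, such that almost surely $\tau_L<\infty$ for all $L$. The certificate depends on the source only through its support.*

**Proof:** Let $\mathcal D$ be the finite set of differences between decision costs, and let $B$ be given by Lemma 6. We will show that:

1. Some admissible block $u$ locks every pair $(i,j)$ for which $V_j-V_i$ takes a value in $B$ somewhere on $X[u]$.
2. Almost surely, $V_j(\theta^t\omega)-V_i(\theta^t\omega)\in B$ for all $t$ and all $i,j\in J_t(\omega)$.

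These two statements suffice. Take $U=\{u\}$ and $R=R(u)$. The block $u$ has positive probability, so by ergodicity it almost surely occurs at some time $t\ge L$. By statements 1 and 2, $J_t(\omega)\times J_t(\omega)\subseteq R$. For this $t$ and all large $T$, inequality (1) gives $I\subseteq J_t(\omega)$. The algorithm therefore stops.

1. Consider the finitely many continuous functions $V_j-V_i-b$, with $b\in B$. Choose $\omega^\circ\in X$ at which the fewest of them vanish. Let $u=\omega^\circ|n$, with $n$ so large that those which are nonzero at $\omega^\circ$ are nonzero throughout $X[u]$. By minimality, the others vanish throughout $X[u]$.

2. Let $\mathcal E$ be the $\mathbb Q(\alpha)$-linear span of $\mathcal D$, a countable set. Put
$$Y(\omega)=\{V_j(\omega)-V_i(\omega):1\le i,j\le W\}\cap\mathcal E.$$
This is a measurable function whose values are finite subsets of $\mathcal E$, so it has countably many values. By the Poincaré recurrence theorem, almost surely $Y(\theta^t\omega)=Y(\omega)$ for infinitely many $t$.

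   Fix such an $\omega$. Take any two optimal strategies, with states $i_t,j_t$ and decision costs $c_t,c'_t$. Their total costs are equal and their tails are optimal. Hence
$$b_t:=\sum_{s<t}(c_s-c_s')\alpha^{s-t}=V_{j_t}(\theta^t\omega)-V_{i_t}(\theta^t\omega).$$
The first expression shows that $(b_t)$ satisfies (3) and lies in $\mathcal E$. The second then shows that $b_t\in Y(\theta^t\omega)$. Thus $b_t$ belongs to the finite set $Y(\omega)$ infinitely often, and Lemma 6 gives $b_t\in B$ for all $t$. Every state in $J_t(\omega)$ is visited at time $t$ by an optimal strategy, so statement 2 follows. ∎

### 3.3 Unsolvable Problems

We now show that the condition on $\alpha$ in Theorem 7 is exact, and that deterministic transitions are essential. One three-state model serves both purposes.

A letter is a pair $(d,\lambda)$ with $d$ real and $0<\lambda\le1$. State 3 is absorbing and has zero cost. State 2 has one decision, which costs $d$ and leads to state 2 with probability $\lambda$ and otherwise to state 3. State 1 has two decisions. The first is a copy of the decision at state 2, and the second leads to state 3 at zero cost. Expected discounted cost is minimized. If all letters have $\lambda=1$, this is a deterministic model as in Section 1.

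For a block $w=((d_0,\lambda_0),\dots,(d_{k-1},\lambda_{k-1}))$, define
$$m(w)=\prod_{t<k}\alpha\lambda_t,\qquad\operatorname{val}(w)=\sum_{t<k}d_t\prod_{s<t}\alpha\lambda_s.$$
Then
$$\operatorname{val}(ww')=\operatorname{val}(w)+m(w)\operatorname{val}(w').$$
Starting with the first decision costs the infinite sum $\operatorname{val}(\omega)$. Starting with the second costs zero. Call a nonempty block *balanced* if its value is zero.

**Lemma 8** *Consider a finite or countable set of letters with bounded costs. Suppose that it is closed under $d\mapsto-d$ and contains a letter $o$ with $d=0$. Suppose also that for every balanced block $w$ there are blocks $x,y$ with*
$$\operatorname{val}(xwy)=0,\qquad\operatorname{val}(y)\ne0.\tag{6}$$
*Then, for some stationary ergodic source on these letters, the forecast is unsolvable with positive probability.*

**Proof:** Assign a positive probability to every balanced block, in such a way that the mean length is finite. Concatenate independent blocks from this distribution, and take the stationary version. That is, bias the first block by its length and start at a uniformly chosen position in it. The resulting source is a factor of a tower of finite mean height over an independent sequence, so it is stationary and ergodic.

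With positive probability, time zero is the start of a block. Consider such an $\omega$ and any $T$. Then $\omega$ begins with a balanced block $w$ of length at least $T$. Choose $x,y$ as in (6), and let $\bar x,\bar y$ be obtained by negating their costs.

The blocks $xwy$, $\bar xw\bar y$ and $o$ are all balanced. Hence every beginning of each of the forecasts
$$wy\,ooo\cdots\qquad\text{and}\qquad w\bar y\,ooo\cdots$$
has positive probability. Both forecasts therefore lie in $X[\omega|T]$. Their values are $\pm m(w)\operatorname{val}(y)\ne0$, so they have no common optimal first decision. ∎

**Theorem 9** *For every exceptional $\alpha$, there are a deterministic three-state model with integer costs and a finitely valued ergodic source whose forecast is unsolvable with positive probability.*

**Proof:** Let $p(x)=\sum_{k=0}^rp_kx^k$ be the minimal polynomial of $\alpha$, scaled to have integer coefficients. Let $z$ be a root with $|z|=1$, and put $S=\sum_k|p_k|$. We use the letters $(d,1)$ with $d$ an integer and $|d|\le(r+1)S$.

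For $t\in\mathbb Z$, define $a_t=\operatorname{Re}z^{-(t+1)}$. Then
$$|a_t|\le1,\qquad a_{-1}=1,\qquad\sum_kp_ka_{t-k}=0.$$
Let $w$ be balanced, of length $n$. By Dirichlet's simultaneous approximation theorem, there is a positive integer $A$ such that $Aa_t$ is at distance less than $1/S$ from an integer for $-r\le t<n$. Put
$$A_t=\max\{0,\ A-\operatorname{dist}(t,[-r,n-1])\}.$$
Let $h_t$ be an integer nearest to $A_ta_t$, and define
$$d_t=\sum_kp_kh_{t-k}=\sum_kp_k\,(h_{t-k}-A_ta_{t-k}).$$
Only finitely many $h_t$ and $d_t$ are nonzero. Since $|A_{t-k}-A_t|\le k$, we have $|d_t|\le(r+1)S$. For $0\le t<n$, each difference in the last sum is less than $1/S$ in absolute value. For those $t$, the integer $d_t$ is therefore zero.

Next,
$$\sum_{t\in\mathbb Z}d_t\alpha^t=p(\alpha)\sum_{s\in\mathbb Z}h_s\alpha^s=0,$$
while
$$\sum_{t\ge0}d_t\alpha^t=\sum_{k=0}^rp_k\sum_{s\ge-k}h_s\alpha^{s+k}=\sum_{k=1}^rp_k\sum_{s=-k}^{-1}h_s\alpha^{s+k}.$$
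The last expression is an integer polynomial in $\alpha$ of degree $r-1$, with leading coefficient $p_rh_{-1}=p_rA$. It is nonzero because $p$ is minimal.

For large $N$, let $x$ have costs $d_{-N},\dots,d_{-1}$ and let $y$ have costs $d_n,\dots,d_N$. We have shown that $\operatorname{val}(xo^ny)=0$ and $\operatorname{val}(y)\ne0$. Replacing $o^n$ by the balanced block $w$ does not change the first value. Thus (6) holds, and Lemma 8 applies. ∎

Lack of reachability is not the cause. One may join every state to every state by a sufficiently expensive decision without changing any optimal strategy.

Theorems 2, 7 and 9 together give the following characterization.

**Corollary 10** *For $\alpha\in(0,1)$, the following statements about the deterministic models of Section 1 are equivalent.*

(i) *The number $\alpha$ is not exceptional.*

(ii) *For every model and every finitely valued ergodic source, there is almost surely a forecast horizon for every $L$.*

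(iii) *For every model and every finitely valued ergodic source, unsolvable forecasts have probability zero.*

Rational discount factors satisfy (i). With stochastic transitions, every one of them fails.

**Theorem 11** *For every rational $\alpha\in(0,1)$, there are a three-state model with integer costs and rational transition probabilities, and a finitely valued ergodic source, whose forecast is unsolvable with positive probability.*

**Proof:** Write $\alpha=a/b$ with $a,b$ positive integers, and choose a prime $p>2b^2$. Use the letters $(d,\lambda)$ with $d$ an integer, $|d|\le2p$ and $\lambda\in\{1,b^2/p\}$. Let $\Lambda=\mathbb Z[1/b]$. Since $p$ does not divide $b$, the integers $0,\dots,p^N-1$ represent all classes of $\Lambda/p^N\Lambda$.

Let $w$ be balanced, and suppose that $N$ of its letters have $\lambda\ne1$. Then $m(w)\in p^{-N}\Lambda$. Choose $0\le k<l$ with $\alpha^k-\alpha^l\in p^N\Lambda$. Let $y$ have $\lambda=1$ throughout, cost $1$ in position $k$, cost $-1$ in position $l$, and zero costs elsewhere. Then $\operatorname{val}(y)\ne0$, and $\xi_0=\operatorname{val}(wy)$ lies in $\Lambda$.

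We build $x$ from right to left. Prefixing $(d,\lambda)$ to a block of value $\xi$ gives the value $d+\alpha\lambda\xi$. First prefix a letter with $\lambda=1$, and then letters with $\lambda=b^2/p$. At each step choose $0\le d<p$ so that the new value lies in $p\Lambda$. The successive values are
$$\xi_1=d^{(0)}+\alpha\xi_0,\qquad\xi_{j+1}=d^{(j)}+\frac{ab}{p}\,\xi_j\quad(j\ge1).$$
The choice is always possible, since $\xi_j\in p\Lambda$ implies $(ab/p)\xi_j\in\Lambda$.

If $j\geq1$ and $b^e\xi_j$ is an integer, then that integer is divisible by $p$. Hence $b^{\max(e-1,0)}\xi_{j+1}$ is an integer. Also, $|\xi_{j+1}|\le p+|\xi_j|/2$. For large $j$, then, $\xi_j$ is an integer multiple of $p$ with $|\xi_j|\le3p$. One more letter, with $\lambda=b^2/p$ and $d=-(ab/p)\xi_j$, makes the value zero. This proves (6), and Lemma 8 applies. ∎

The restriction to finitely many letters in Theorem 7 is also necessary. For any $\alpha$, take $\lambda=1$ and allow the costs $0,\pm1,\pm\alpha,\pm\alpha^2,\dots$. If $w$ is balanced and has length $n$, then (6) holds with $x$ the single letter of cost $-\alpha^{n+1}$ and $y$ the single letter of cost $1$. By contrast, Theorem 4 allows infinitely many letters.

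## 4 Application to Capacity Expansion

Consider the capacity expansion model tested by Ryan, Bean and Smith [1992], with sizes and demands measured in whole units. There are finitely many facility types, each with a positive integer size and a positive real cost. Demand is linear within each year, and its annual increments are bounded nonnegative integers. Shortages are not permitted, and costs are discounted continuously at rate $r>0$. As in that paper, a facility is installed only when existing capacity runs out.

Take the state to be the spare capacity at the start of a year, initially zero. It is always a nonnegative integer smaller than the largest facility size. A decision is the ordered list of facilities installed during the year. Its destination, and its cost discounted to the start of the year, depend only on the state, the list and that year's increment. This is a model of Section 1 with finitely many letters and $\alpha=e^{-r}$. Theorems 4 and 7 give the following.

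**Corollary 12** *Fix any such set of facilities, and let $\tau_L$ be the horizon at which the algorithm fixes the installations of the first $L$ years.*

(i) *If the increments are independent and identically distributed, or come from a modulated source, then for every $r>0$ there is a finite certificate for which $\tau_L-L$ has a geometric tail, uniformly in $L$.*

(ii) *If the increments are stationary and ergodic and $e^{-r}$ is not exceptional, then there is a finite certificate for which every $\tau_L$ is almost surely finite.*

The condition in (ii) holds whenever the effective annual rate $e^r-1$ is rational. It also holds whenever $r$ is rational, since $e^{-r}$ is then transcendental by the Hermite–Lindemann theorem. Both usual ways of quoting an interest rate are therefore covered.

Part (i) gives expected horizons that grow with slope one after a bounded delay. This is the pattern that Ryan, Bean and Smith observed. Their horizons came from their own stopping rule and were counted in installations, so the corollary is not a bound on the figures they report.

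## 5 Conclusions

In deterministic discounted problems with finitely many states and bounded costs, independent or Markov modulated data make the assumption of a unique optimum unnecessary. Relative to the support of the source, all optimal beginnings are almost surely fixed by finite data, with a delay whose distribution has a geometric tail. For finitely valued ergodic data, ties can prevent finite determination with positive probability only at discount factors with a conjugate on the unit circle. At each of those, they do so in some model.

Two questions remain. Our proofs give no procedure for computing the certificate, or the constants $K$ and $\rho$, from a description of the source. Also, the source in Theorem 11 has long memory. We do not know whether, with stochastic transitions and finitely many letters, independent data yield forecast horizons almost surely at every discount factor.
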